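# Normal Approximation of Subset-based Kernel Principal Components: A Square-Root Threshold for Bounded Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much nonlinear structure the subset-based kernel principal component analysis (KPCA) can exploit in a large dimension $p$. Let the covariate have an arbitrary distribution on the unit ball, and fix a Gaussian kernel or a polynomial kernel of degree at least two. We construct a partition into at most $\exp(C\sqrt p\log p)$ subsets, on each of which the kernel covariance operator is within $\epsilon$, in trace norm, of that of the normal distribution with the same mean and covariance. The constant $C$ depends only on $\epsilon$ and the kernel. An example shows that $\exp(c_0\sqrt p)$ subsets can be necessary for small $\epsilon$ and large $p$, so the exponent $1/2$ is sharp. This gives a lower bound on the approximation error of the subset-based KPCA for every partition and every number of components. For uniform covariates, the Gaussian kernel and large $p$, it also determines the least error on a subset of given probability, up to $\epsilon$ in the error and a factor $\exp(C\sqrt p\log p)$ in the probability.

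*Keywords*: Concentration, cumulant tensors, KPCA, lower bound, normal approximation, trace norm.

## 1 Introduction

Let $\mathbf X$ be a $p$-dimensional covariate with distribution $\mathsf P$, and let $\mathsf P_{\mathcal G}$ be its conditional distribution on a set $\mathcal G$. Ke, Li and Yao (2015) approximate a regression function on $\mathcal G$ by the leading eigenfunctions of a Mercer kernel under $\mathsf P_{\mathcal G}$. Their Proposition 1 says that passing to a smaller subset does not raise the dimension of the feature space. It leaves open how much can be gained.

A gain can have two sources. The subset may have a more favourable covariance matrix, which linear PCA already detects. It may also have special higher moments, for instance because the covariates satisfy polynomial relations. Only the second source calls for a nonlinear eigenanalysis. To separate them, we compare $\mathsf P_{\mathcal G}$ with the normal distribution $\mathsf N_{\mathcal G}$ having the same mean and covariance, through the trace norm

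$$\|\mathcal T_{\mathsf P_{\mathcal G}}-\mathcal T_{\mathsf N_{\mathcal G}}\|_1 \tag{1.1}$$

of the difference between their kernel covariance operators.

Suppose that $\|\mathbf X\|\leqslant1$ and that the kernel is a fixed Gaussian or nonlinear polynomial kernel. Subsets of small diameter make (1.1) small, but covering the ball takes exponentially many in $p$. In this paper we show that $\exp(C\sqrt p\log p)$ subsets suffice for any fixed accuracy, whatever $\mathsf P$ is. Anything that the subset-based KPCA gains from higher moments can therefore be matched, to that accuracy, using means and covariances alone, once the number of subsets is multiplied by this factor. For large $p$ we also exhibit a distribution for which (1.1) stays above a positive constant on every set of probability at least $\exp(-c_0\sqrt p)$.

Approximation by many local subspaces has been studied by Canas *et al.* (2012) and Bonito *et al.* (2020), who bound the error in terms of the number of pieces. Kernel spectra in high dimension are usually described under structural assumptions, such as spherical or normal covariates or concentration (El Karoui 2010; Lu and Yau 2022; Kaushik *et al.* 2025). The closest results for arbitrary distributions concern second moments. Eldan (2020) writes a distribution as a mixture with small average covariance, at a small cost in entropy. Barak *et al.* (2017) show that a reweighting of relative entropy about $\sqrt p$ makes the second moment matrix nearly rank one in Frobenius norm. The scale $\sqrt p$ also governs the de Finetti theorem of Jeronimo *et al.* (2026), which approximates marginals of symmetric quantum states by mixtures of product states. None of these results makes the pieces of a given distribution normal, and we know of no earlier bound below $\exp(Cp)$ for (1.1).

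The choice of norm matters. For the uniform distribution on the sphere, the eigenvalues after the first have sum of squares $O(1/p)$, yet they carry a fixed share of the variance. The Frobenius norm ignores them, whereas the trace norm controls the approximation error for any number of components.

Section 2 defines the approximation error and constructs the subsets. Section 3 states the normal approximation, and Section 4 derives lower bounds from it. Section 5 gives the example, and Section 6 concludes. Proofs are collected in an appendix.

## 2 Methodology

We write $\mathcal B$ for the closed unit ball of $\mathcal R^p$, $p\geqslant2$, and $D(\cdot\|\cdot)$ for the relative entropy. The Euclidean norm of a vector or tensor is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. All subsets are Borel.

### 2.1 Approximation error of the subset-based KPCA

For a Mercer kernel $K$ and a distribution $\nu$, define on the reproducing kernel Hilbert space of $K$ the operator

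$$\mathcal T_\nu=\int K(\cdot,\mathbf x)\otimes K(\cdot,\mathbf x)\,\nu(d\mathbf x).$$

Its positive eigenvalues $\lambda_1(\nu)\geqslant\lambda_2(\nu)\geqslant\cdots$ are the KPCA eigenvalues under $\nu$. For the empirical distribution of $m$ observations, they are the positive eigenvalues of the Gram matrix divided by $m$. The error left by $d$ components is

$$R_d(\nu)=\sum_{k>d}\lambda_k(\nu)=\min_{\Pi}\operatorname{tr}\{(I-\Pi)\mathcal T_\nu\}, \tag{2.1}$$

where $\Pi$ runs over orthogonal projections of rank at most $d$. If the regression function is drawn from the centred Gaussian process with covariance $K$, then $R_d(\nu)$ is the mean squared error of its projection on the first $d$ eigenfunctions. By (2.1), $R_d$ is concave in $\nu$ and

$$|R_d(\nu)-R_d(\nu')|\leqslant\|\mathcal T_\nu-\mathcal T_{\nu'}\|_1 . \tag{2.2}$$

### 2.2 The normal benchmark

For $K(\mathbf u,\mathbf v)=\exp(-\|\mathbf u-\mathbf v\|^2/c)$ and a normal distribution whose covariance has eigenvalues $s_1,\cdots,s_p$, the KPCA eigenvalues are

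$$\prod_{i=1}^p(1-b_i)b_i^{n_i},\quad n_i=0,1,\cdots,\qquad\text{where } \frac{b_i}{(1-b_i)^2}=\frac{2s_i}{c},\quad 0\leqslant b_i<1. \tag{2.3}$$

The eigenfunctions are products of Hermite functions of the linear principal components (Rasmussen and Williams 2006, Section 4.3.1).

Let $m_k(\nu)$ and $\kappa_k(\nu)$ be the moment and cumulant tensors of order $k$. Splitting the slots of a tensor into a left and a right group, one of which may be empty, turns it into a matrix. We call a tensor *admissible* if some split gives a matrix of operator norm at most one, and put

$$\|S\|_*=\sup\{\langle M,S\rangle: M\text{ admissible}\}.$$

This is the largest trace norm of $S$ over all splits. It is invariant under permutations of the slots, and $\|S\otimes S'\|_*\leqslant\|S\|_*\|S'\|_*$.

### 2.3 Construction of the subsets

Let $\nu$ be a distribution on $\mathcal B$, and put $\bar{\mathbf X}=\mathbf X-m_1(\nu)$. We call $\nu$ *$(\Lambda,j)$-stable* if two conditions hold. First, for every distribution $\nu'\ll\nu$,

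$$\big\|\mathsf E_{\nu'}\bar{\mathbf X}\bar{\mathbf X}^{\rm T}-\mathsf E_{\nu}\bar{\mathbf X}\bar{\mathbf X}^{\rm T}\big\|_1^2\leqslant D(\nu'\|\nu)/\Lambda . \tag{2.4}$$

Second, for $0\leqslant a,b\leqslant j$ and every $p^a\times p^b$ matrix $A$,

$$\operatorname{Var}_\nu\langle\bar{\mathbf X}^{\otimes a},A\bar{\mathbf X}^{\otimes b}\rangle\leqslant\Lambda^{-1}\,\mathsf E_\nu\big(\|A\bar{\mathbf X}^{\otimes b}\|^2+\|A^{\rm T}\bar{\mathbf X}^{\otimes a}\|^2\big). \tag{2.5}$$

To find a stable part of a distribution $\mu$, let $\phi(\mathbf x)=2^{-j/2}(1,\mathbf x)^{\otimes j}$ and $\rho_\nu=\int\phi\phi^{\rm T}d\nu$. We minimize

$$F(\nu)=D(\nu\|\mu)-\beta\operatorname{tr}(\rho_\nu\log\rho_\nu),\qquad\beta=4\cdot16^j\Lambda, \tag{2.6}$$

and take a set on which the density of the minimizer is nearly constant. The second term in (2.6) is a kernel entropy in the sense of Bach (2023). The same two quantities are traded against each other in quantum source coding (Hayden *et al.* 2002), and an extremal choice of a different kind is central in Jeronimo *et al.* (2026).

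PROPOSITION 1. *Let $\mu$ be a distribution on $\mathcal B$, $j\geqslant2$ and $\Lambda\geqslant\sqrt p$. There are a $(\Lambda,j)$-stable distribution $\nu$ and a set $\mathcal G$ such that*

$$\mu(\mathcal G)\geqslant\exp(-C\Lambda\log p),\qquad\max_{k\leqslant j}\|m_k(\mu_{\mathcal G})-m_k(\nu)\|_*\leqslant C\Lambda^{-1/4},$$

*where $C$ depends only on $j$.*

## 3 Large dimension theory

We use two conditions.

ASSUMPTION 1. The distribution $\mathsf P$ is supported in $\mathcal B$.

ASSUMPTION 2. The kernel is $\exp(-\|\mathbf u-\mathbf v\|^2/c)$ with $c>0$, or $\sum_{k=0}^\ell(\mathbf u^{\rm T}\mathbf v)^k$ with $\ell\geqslant2$. The constants $c$ and $\ell$ do not depend on $p$.

These are the Gaussian and polynomial kernels listed by Ke *et al.* (2015), with a length scale comparable to the radius of the data. No density, smoothness or independence is required. The main step is the following.

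PROPOSITION 2. *If a distribution $\nu$ on $\mathcal B$ is $(\Lambda,j)$-stable, with $j\geqslant3$ and $\Lambda\geqslant\sqrt p$, then*

$$\|\kappa_j(\nu)\|_*\leqslant C\big(\sqrt p/\Lambda\big)^{1/12},$$

*where $C$ depends only on $j$.*

The uniform distribution on the sphere is stable with $\Lambda$ of order $p$. Proposition 2 shows that far weaker concentration, at any rate beyond $\sqrt p$, already forces the moments to be normal. Applying Propositions 1 and 2 repeatedly gives the main result.

THEOREM 1. *Let Assumptions 1 and 2 hold, and let $\epsilon>0$ and $j\geqslant3$. There is a partition of $\mathcal B$ into at most $\exp(C\sqrt p\log p)$ sets of positive probability such that every set $\mathcal G$ in it satisfies*

$$\max_{3\leqslant k\leqslant j}\|\kappa_k(\mathsf P_{\mathcal G})\|_*\leqslant\epsilon\qquad\text{and}\qquad\|\mathcal T_{\mathsf P_{\mathcal G}}-\mathcal T_{\mathsf N_{\mathcal G}}\|_1\leqslant\epsilon. \tag{3.1}$$

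*The constant $C$ depends only on $\epsilon$, $j$ and the kernel.*

One partition serves every $d$. By (2.1), projecting on the first $d$ components of $\mathsf N_{\mathcal G}$ leaves an error of at most $R_d(\mathsf P_{\mathcal G})+2\epsilon$ under $\mathsf P_{\mathcal G}$. The theorem also applies to empirical distributions, under any serial dependence, although it is informative only when the sample size exceeds the number of subsets.

## 4 Lower bounds for the subset-based KPCA

### 4.1 Partitions of a given size

Taking infima over all partitions $\{\mathcal G_i\}$ of $\mathcal B$ into at most $J$ sets, define

$$\mathcal E_d(J)=\inf\sum_i\mathsf P(\mathcal G_i)R_d(\mathsf P_{\mathcal G_i}),\qquad\mathcal E^{\mathsf N}_d(J)=\inf\sum_i\mathsf P(\mathcal G_i)R_d(\mathsf N_{\mathcal G_i}).$$

The first is the least error of the subset-based KPCA. The second depends on each subset only through its probability, mean and covariance.

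COROLLARY 1. *Under Assumptions 1 and 2, for each $\epsilon>0$ there is $C=C(\epsilon,K)$ such that, with $L=\exp(C\sqrt p\log p)$,*

$$\mathcal E_d(J)\geqslant\mathcal E_d^{\mathsf N}(JL)-\epsilon\qquad\text{for all } d \text{ and } J. \tag{4.1}$$

### 4.2 Subsets of a given probability

Let $\mathsf P$ be uniform on $\mathcal B$. For $t\geqslant0$, define

$$r_d(t)=\inf\{R_d(\mathsf P_{\mathcal G}):\mathsf P(\mathcal G)\geqslant e^{-t}\},$$

$$g_d(t)=\inf\{R_d(\mathsf N(0,\Sigma)):\operatorname{tr}\Sigma\leqslant1,\ \det(p\Sigma)\geqslant e^{-2t}\}.$$

The first infimum runs over all sets, connected or not. For the Gaussian kernel, (2.3) makes the second an explicit problem in $p$ variances.

THEOREM 2. *Let $\mathsf P$ be uniform on $\mathcal B$, let the kernel be Gaussian, and let $\epsilon>0$. There are $C$ and $p_0$, depending only on $\epsilon$ and $c$, such that for $p\geqslant p_0$, all $d$ and all $t\geqslant0$,*

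$$r_d(t)\geqslant g_d(t+C\sqrt p\log p)-\epsilon,\qquad r_d(t+C\sqrt p\log p)\leqslant g_d(t)+\epsilon .$$

For this design, Theorem 2 gives the limit of the parsimony described in Proposition 1 of Ke *et al.* (2015). The shift in $t$ is of lower order, since halving the radius of the ball already corresponds to $t=p\log2$.

## 5 An example

EXAMPLE 5.1. Let $q=\lfloor\sqrt p\rfloor$, and let $\mathbf u,\mathbf v$ be independent and uniform on the unit sphere of $\mathcal R^q$. Put

$$\mathbf X=\mathbf u\otimes\mathbf v\in\mathcal R^{q^2}\subset\mathcal R^p,\qquad d_0=1+q^2+\binom{q+1}{2}^2 .$$

Thus $\mathbf X$ is a random matrix of rank one. Its coordinates are uncorrelated, but all its $2\times2$ minors vanish. On the unit sphere, each kernel in Assumption 2 equals $\sum_ka_k(\mathbf x^{\rm T}\mathbf y)^k$, with $a_k\geqslant0$ and $a_2>0$ not depending on $p$. Write $a_+=\sum_{k\geqslant3}a_k$.

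THEOREM 3. *Let Assumption 2 hold and let $\mathsf P$ be as in Example 5.1. There are $c_0>0$ and $p_0$, depending only on the kernel, such that for $p\geqslant p_0$ every set with $\mathsf P(\mathcal G)\geqslant\exp(-2c_0\sqrt p)$ satisfies*

$$R_{d_0}(\mathsf P_{\mathcal G})\leqslant a_+,\qquad R_{d_0}(\mathsf N_{\mathcal G})\geqslant a_++a_2/3. \tag{5.1}$$

*Consequently, for $\epsilon<a_2/4$, no partition into at most $\exp(c_0\sqrt p)$ sets satisfies (3.1), and (4.1) fails for $d=d_0$, $J=1$ and $L=\exp(c_0\sqrt p)$.*

In this example even the global KPCA beats the normal benchmark of every partition into $\exp(c_0\sqrt p)$ sets.

## 6 Conclusion

For bounded covariates, a kernel as in Assumption 2 and a small fixed accuracy, the worst-case number of subsets needed to make the KPCA normal is $\exp(p^{1/2+o(1)})$. This measures the largest advantage that a nonlinear eigenanalysis can have over local means and covariances. A factor $\log p$ in the exponent separates Theorems 1 and 3, and we do not know whether it can be removed. The results concern approximation error, and the construction is not offered as a practical algorithm.

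## Appendix: Proofs of the theoretical results

In the proofs of the two propositions, $C$ depends only on $j$. Afterwards it may also depend on the kernel and on $\epsilon$.

**Proof of Proposition 1.** Put $S(\rho)=-\operatorname{tr}(\rho\log\rho)$. Since $\|\phi\|\leqslant1$ on $\mathcal B$, we have $0\leqslant S(\rho_\nu)\leqslant1+j\log(p+1)$. The functional (2.6) is weakly lower semicontinuous on the compact set of distributions on $\mathcal B$, so it has a minimizer $\nu$. Comparing with $\mu$ gives

$$D(\nu\|\mu)\leqslant H:=\beta\{1+j\log(p+1)\}.$$

Write $\rho=\rho_\nu$ and work on the range of $\rho$. The set $\Omega$ of points at which $\phi$ lies in this range has $\nu(\Omega)=1$. For a distribution $\nu'$ on $\Omega$, with $\rho'=\rho_{\nu'}$, expand

$$S(\rho')=S(\rho)+\int U\,d(\nu'-\nu)-\Delta(\rho'),\qquad U=-\phi^{\rm T}(I+\log\rho)\phi .$$

Here $U$ is bounded, $\Delta(\rho)=0$, and $\Delta\geqslant0$ by concavity. Let $\nu^*$ have $\mu$-density proportional to $e^{-\beta U}$ on $\Omega$ and zero elsewhere. Then

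$$F(\nu')=D(\nu'\|\nu^*)-\beta\Delta(\rho')+\text{constant}.$$

The inequality $F(\nu)\leqslant F(\nu^*)$ forces $\nu=\nu^*$. Minimality therefore gives $\beta\Delta(\rho')\leqslant D(\nu'\|\nu)$ for every $\nu'\ll\nu$.

Put $E=\rho'-\rho$ and $\rho_s=\rho+sE$ for $0\leqslant s<1$. In an eigenbasis of $\rho_s$, with eigenvalues $r_i$,

$$-\frac{d^2}{ds^2}S(\rho_s)=\sum_{i,l}E_{il}^2\,\frac{\log r_i-\log r_l}{r_i-r_l}\geqslant\sum_{i,l}\frac{2E_{il}^2}{r_i+r_l},$$

where the divided difference is $1/r_i$ if $r_i=r_l$. For any matrix $A$, the Cauchy–Schwarz inequality bounds $\langle A,E\rangle^2$ by the last sum times $\frac12\operatorname{tr}\{\rho_s(AA^{\rm T}+A^{\rm T}A)\}$. Use $\rho_s\preceq\rho+\rho'$ and integrate against $(1-s)\,ds$ to obtain

$$\langle A,\rho'-\rho\rangle^2\leqslant\beta^{-1}D(\nu'\|\nu)\operatorname{tr}\{(\rho+\rho')(AA^{\rm T}+A^{\rm T}A)\}. \tag{A.1}$$

Taking the supremum over $\|A\|_{\rm op}\leqslant1$ gives

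$$\|\rho'-\rho\|_1^2\leqslant4D(\nu'\|\nu)/\beta. \tag{A.2}$$

Next let $Q=\phi^{\rm T}A\phi$ and $d\nu'=\{1+s(Q-\mathsf E_\nu Q)\}d\nu$. Then $\langle A,\rho'-\rho\rangle=s\operatorname{Var}_\nu Q$ and $D(\nu'\|\nu)=\frac12s^2\operatorname{Var}_\nu Q+o(s^2)$. Letting $s\to0$ in (A.1) yields

$$\operatorname{Var}_\nu(\phi^{\rm T}A\phi)\leqslant\beta^{-1}\mathsf E_\nu(\|A\phi\|^2+\|A^{\rm T}\phi\|^2). \tag{A.3}$$

For $\mathbf m\in\mathcal B$ and $a\leqslant j$, we have $(\mathbf x-\mathbf m)^{\otimes a}=L_a\phi(\mathbf x)$ with $\|L_a\|_{\rm op}\leqslant2^j$. Hence (A.2) gives (2.4), and (A.3) applied to $L_a^{\rm T}AL_b$ gives (2.5).

Finally, $f=\log(d\nu/d\mu)$ satisfies $\mathsf E_\nu|f|\leqslant H+1$. By Markov's inequality there is an integer $l$, $|l|\leqslant2H+3$, for which $\mathcal G=\{l\leqslant f<l+1\}$ has $\nu(\mathcal G)\geqslant1/(8H+14)$. Then

$$\mu(\mathcal G)\geqslant e^{-l-1}\nu(\mathcal G)\geqslant e^{-C\Lambda\log p},\qquad d\mu_{\mathcal G}/d\nu\leqslant e/\nu(\mathcal G).$$

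As $\Lambda\geqslant\sqrt p$, it follows that $D(\mu_{\mathcal G}\|\nu)\leqslant1+\log(8H+14)\leqslant C\sqrt\Lambda$. The bound on the moments follows from (A.2), using the maps $L_a$ with $\mathbf m=0$. ∎

For Proposition 2 we need some notation and a lemma. Until the end of its proof, $\mathbf X$ denotes the centred vector, so $\mathsf E\mathbf X=0$ and $\|\mathbf X\|\leqslant2$. Let $\Sigma$ be its covariance and $\sigma^2=\operatorname{tr}\Sigma$. By (2.5),

$$\|\Sigma\|_{\rm op}\leqslant5/\Lambda,\qquad\operatorname{Var}\|\mathbf X\|^2\leqslant8/\Lambda. \tag{A.4}$$

Put $\theta=(\Lambda/\sqrt p)^{1/3}$ and $\tau=\theta\sqrt p$, so that $\sqrt p\leqslant\tau\leqslant\Lambda$. Let

$$\mathbf Z=\mathbf X+\boldsymbol\xi,\qquad\boldsymbol\xi\sim\mathsf N(0,\tau^{-1}I),$$

and let $\mathbf X'$ be a copy of $\mathbf X$, with $\mathbf X,\mathbf X',\boldsymbol\xi$ independent. We write $\mathsf E_{\mathbf X}$ and $\mathsf E_{\boldsymbol\xi}$ for averages over one variable only.

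The plan is to convert a large cumulant into a quadratic test, built from $\mathbf Z$, that tells $\mathbf X$ from $\mathbf X'$. Condition (2.4) rules out such a test. The noise level is suggested by the fact that about $\sqrt p$ bits suffice to estimate a bounded quadratic form of a unit vector (Raz 1999).

Let $H_r(\boldsymbol\xi)$ be the $r$th derivative of $\exp(\mathbf z^{\rm T}\boldsymbol\xi-\|\mathbf z\|^2/2\tau)$ at $\mathbf z=0$. We use two standard facts (Janson 1997, Chapters 3 and 5). For a tensor $S$ of order $r$, and for vector-valued polynomials $f,g$ of degree at most $j$ in $\boldsymbol\xi$,

$$\mathsf E_{\boldsymbol\xi}\langle S,H_r\rangle^2\leqslant r!\,\tau^{-r}\|S\|^2,\qquad\mathsf E_{\boldsymbol\xi}\|f\|^2\|g\|^2\leqslant C\,\mathsf E_{\boldsymbol\xi}\|f\|^2\,\mathsf E_{\boldsymbol\xi}\|g\|^2. \tag{A.5}$$

The second follows from hypercontractivity and the Cauchy–Schwarz inequality.

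Write $N[S]$ for the tensor obtained by inserting $S$ into specified slots of $N$. Inserting a unit vector preserves admissibility, with the inherited split. A *$k$-field* is a sum of at most $C$ random tensors of order $k$, each of the form

$$N[\mathbf X^{\otimes a}\otimes H_r(\boldsymbol\xi)],$$

where $N/C$ is a nonrandom admissible tensor of order $a+r+k\leqslant j$.

LEMMA 1. *Under the conditions of Proposition 2, every $k$-field $V$ satisfies:*

*(i) $\mathsf E_{\boldsymbol\xi}\|V\|^2\leqslant C\tau^k$ for every value of $\mathbf X$;*

*(ii) $\mathsf E\|V-\mathsf E_{\mathbf X}V\|^2\leqslant C\tau^{k-1}$;*

*(iii) $\mathsf E\|V[\mathbf X']\|^2\leqslant C\tau^{k-2}$ if $k\geqslant1$, with $\mathbf X'$ inserted in any slot.*

PROOF. Let $N$ be admissible of order $a+n\leqslant j$, and let $v=N[\mathbf X^{\otimes a}]$. Suppose that the split of $N$ has $i$ of the $n$ free slots on the left and $i'$ on the right. Then $v$ is a $p^i\times p^{i'}$ matrix of operator norm at most $2^a$, so

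$$\|v\|^2\leqslant Cp^{\min(i,i')}\leqslant C\tau^n. \tag{A.6}$$

We claim that centring saves a factor $\tau$:

$$\mathsf E\|v-\mathsf Ev\|^2\leqslant C\tau^{n-1}. \tag{A.7}$$

If $i\neq i'$, this follows from the first inequality in (A.6), because $2\min(i,i')\leqslant n-1$. If $i=i'$, view $N$ as a block matrix $(A_{st})$, with $1\leqslant s,t\leqslant p^i$ indexing the free slots. Then $v_{st}=\langle\mathbf X^{\otimes a_1},A_{st}\mathbf X^{\otimes a_2}\rangle$, where $a_1+a_2=a$. With $\mathbf e_t$ the coordinate vectors,

$$\sum_{s,t}\|A_{st}\mathbf X^{\otimes a_2}\|^2=\sum_t\|N(\mathbf e_t\otimes\mathbf X^{\otimes a_2})\|^2\leqslant Cp^i\leqslant C\tau^n.$$

The same holds for the transposes. Summing (2.5) over $s,t$ and using $\Lambda\geqslant\tau$ proves (A.7).

Parts (i) and (ii) follow from (A.6) and (A.7) with $n=r+k$, together with the first bound in (A.5). For (iii), fix $\mathbf X$ and apply (A.7) to the tensor $N[\mathbf X^{\otimes a}]$ with the single vector $\mathbf X'$ inserted. The mean is zero and $r+k-1$ slots are free, so (A.5) gives the bound $C\tau^{-r}\tau^{r+k-2}$. ∎

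**Proof of Proposition 2.** Fix an admissible tensor $M$ of order $j$.

*Step 1: Appell polynomials.* Let $\psi(\mathbf z)=\log\mathsf Ee^{\mathbf z^{\rm T}\mathbf X}$. As in Avram and Taqqu (1987), let $W_r(\mathbf X)$ and $U_r(\mathbf Z)$ be the $r$th derivatives at $\mathbf z=0$ of

$$e^{\mathbf z^{\rm T}\mathbf X-\psi(\mathbf z)}\qquad\text{and}\qquad e^{\mathbf z^{\rm T}\mathbf Z-\psi(\mathbf z)-\|\mathbf z\|^2/2\tau}.$$

A set $I$ used as a subscript denotes the tensor of order $|I|$ placed in the slots $I$. By the Leibniz rule, $U_I=\sum_{I'\subset I}W_{I'}\otimes H_{I\setminus I'}$. For $r\geqslant1$, both $W_r$ and $H_r$ have mean zero. Hence

$$\mathsf E_{\mathbf X}U_r=H_r,\qquad\mathsf E_{\boldsymbol\xi}U_r=W_r. \tag{A.8}$$

Below, $I$ runs over the subsets of $\{3,\cdots,j\}$, and $I^c$ is its complement there. Differentiating the identities

$$\mathsf E[\mathbf Xe^{\mathbf z^{\rm T}\mathbf X-\psi}]=\nabla\psi,\qquad\mathsf E[\mathbf X^{\otimes2}e^{\mathbf z^{\rm T}\mathbf X-\psi}]=\nabla^2\psi+\nabla\psi\otimes\nabla\psi$$

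at zero gives

$$\mathsf E[\mathbf X\otimes W_r]=\kappa_{r+1},\qquad\mathsf E[\mathbf X^{\otimes2}\otimes W_{j-2}]=\kappa_j+\sum_I\kappa_{\{1\}\cup I^c}\otimes\kappa_{\{2\}\cup I}. \tag{A.9}$$

*Step 2: the test matrix.* Define the following functions of $\mathbf Z$:

$$B=M[U_{\{3,\cdots,j\}}],\qquad\mathbf w=\sum_IM[\kappa_{\{2\}\cup I}\otimes U_{I^c}],\qquad\widetilde B=\sigma^2B-\mathbf w\mathbf Z^{\rm T}.$$

Slot 1 indexes the rows of $B$ and the entries of $\mathbf w$, and slot 2 indexes the columns of $B$.

The cumulants and the coefficients of $W_r$ are sums of products of moments. Each is therefore at most $C$ times a convex combination of tensor products of unit vectors. Inserting such a tensor into $M$ gives at most $C$ times an admissible tensor. It follows that $B$ is a 2-field, $\mathbf w$ and $B\mathbf X-\mathbf w$ are 1-fields, and $\mathbf X^{\rm T}\mathbf w$ is a 0-field. By (A.8) and (A.9),

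$$\mathsf EB=0,\qquad\mathsf E_{\mathbf X}(B\mathbf X-\mathbf w)=0,\qquad\mathsf E\,\mathbf X^{\rm T}(B\mathbf X-\mathbf w)=\langle M,\kappa_j\rangle. \tag{A.10}$$

The first identity uses $j\geqslant3$.

*Step 3: the test at $\mathbf X$.* Let $\zeta=\mathbf Z^{\rm T}\mathbf X-\sigma^2$. Then $\mathsf E\zeta^2\leqslant C/\tau$ by (A.4), and

$$\widetilde B\mathbf X=\sigma^2(B\mathbf X-\mathbf w)-\zeta\mathbf w.$$

Lemma 1(ii) and (A.10) give $\mathsf E\|B\mathbf X-\mathbf w\|^2\leqslant C$. Lemma 1(i) gives $\mathsf E(\mathbf X^{\rm T}\mathbf w)^2\leqslant C$ and, with (A.5), $\mathsf E\zeta^2\|\mathbf w\|^2\leqslant C\tau\mathsf E\zeta^2\leqslant C$. Therefore

$$\mathsf E\|\widetilde B\mathbf X\|^2\leqslant C,\qquad\big|\mathsf E\,\mathbf X^{\rm T}\widetilde B\mathbf X-\sigma^2\langle M,\kappa_j\rangle\big|\leqslant C\tau^{-1/2}. \tag{A.11}$$

*Step 4: the test at $\mathbf X'$.* Lemma 1(iii) gives

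$$\mathsf E\|B\mathbf X'\|^2+\mathsf E\|B^{\rm T}\mathbf X'\|^2\leqslant C,\qquad\mathsf E(\mathbf w^{\rm T}\mathbf X')^2\leqslant C/\tau.$$

Also $\mathsf E(\mathbf Z^{\rm T}\mathbf X')^2\leqslant C/\tau$ by (A.4). For every value of $\mathbf X$, we have $\mathsf E_{\boldsymbol\xi}\|\mathbf w\|^2\leqslant C\tau$ and $\mathsf E_{\boldsymbol\xi}\|\mathbf Z\|^2\leqslant4+p/\tau\leqslant C\tau$. Using (A.5) and $\mathsf EB=0$, we obtain

$$\mathsf E\|\widetilde B\mathbf X'\|^2+\mathsf E\|\widetilde B^{\rm T}\mathbf X'\|^2\leqslant C,\qquad|\mathsf E\,\mathbf X'^{\rm T}\widetilde B\mathbf X'|\leqslant C/\tau. \tag{A.12}$$

*Step 5: comparison.* The mutual information of $\mathbf X$ and $\mathbf Z$ is at most $\tau\mathsf E\|\mathbf X\|^2/2\leqslant2\tau$. Apply (2.4) to the conditional distribution given $\mathbf Z$, and average. For any matrix function $A(\mathbf Z)$ with $\|A\|_{\rm op}\leqslant1$, this gives

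$$|\mathsf E\,\mathbf X^{\rm T}A\mathbf X-\mathsf E\,\mathbf X'^{\rm T}A\mathbf X'|\leqslant\sqrt{2\tau/\Lambda}=\sqrt2/\theta. \tag{A.13}$$

Let $\Pi=\Pi(\mathbf Z)$ be the spectral projection of $\widetilde B\widetilde B^{\rm T}$ on $(\theta,\infty)$. Then $\|(I-\Pi)\widetilde B\|_{\rm op}\leqslant\sqrt\theta$ and $\Pi\preceq\widetilde B\widetilde B^{\rm T}/\theta$. By (A.12), $\mathsf E\|\Pi\mathbf X'\|^2\leqslant C/\theta$. By (A.13) with $A=\Pi$, also $\mathsf E\|\Pi\mathbf X\|^2\leqslant C/\theta$. Now write

$$\mathbf x^{\rm T}\widetilde B\mathbf x=\mathbf x^{\rm T}(I-\Pi)\widetilde B\mathbf x+(\Pi\mathbf x)^{\rm T}\widetilde B\mathbf x .$$

By (A.13), the expectations of the first term at $\mathbf x=\mathbf X$ and $\mathbf x=\mathbf X'$ differ by at most $C\theta^{-1/2}$. By the Cauchy–Schwarz inequality, (A.11) and (A.12), the second term has absolute expectation at most $C\theta^{-1/2}$ in both cases. Since $\tau\geqslant\theta$, we conclude that $\sigma^2|\langle M,\kappa_j\rangle|\leqslant C\theta^{-1/2}$.

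As $\mathsf E\mathbf X=0$, the tensor $\kappa_j$ is a sum of products of moments of order at least two, so $\|\kappa_j\|_*\leqslant C\sigma^2$. Taking the supremum over $M$ gives $\|\kappa_j\|_*^2\leqslant C\theta^{-1/2}$, which is the claim. ∎

**Proof of Theorem 1.** Fix $\delta\in(0,1)$, and take $\Lambda$ to be a large multiple of $\sqrt p$, depending on $\delta$ and $j$. Cumulants are polynomials in moments and $\|\cdot\|_*$ is submultiplicative. Hence Propositions 1 and 2 and (A.4) give, for every $\mu$ on $\mathcal B$, a set with $\mu(\mathcal G)\geqslant\pi_0:=\exp(-C\Lambda\log p)$ and

$$\|\kappa_2(\mu_{\mathcal G})\|_{\rm op}\leqslant\delta,\qquad\max_{3\leqslant k\leqslant j}\|\kappa_k(\mu_{\mathcal G})\|_*\leqslant\delta. \tag{A.14}$$

Apply this to $\mathsf P$, remove the set, and repeat with $\mathsf P$ conditioned on what remains. After at most $\lceil\pi_0^{-1}\log(1/(\delta\pi_0))\rceil$ steps the remainder has probability at most $\delta\pi_0$. Add it to the first set, whose moments then change by at most $2\delta$ in $\|\cdot\|_*$. We obtain a partition of the stated size on which (A.14) holds with $C_j\delta$ in place of $\delta$, where $C_j$ denotes a constant depending only on $j$. Expressing moments through cumulants gives, on each set,

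$$\max_{k\leqslant j}\|m_k(\mathsf P_{\mathcal G})-m_k(\mathsf N_{\mathcal G})\|_*\leqslant C_j\delta. \tag{A.15}$$

The trace norm in (3.1) may be computed with any feature map of $K$, and we are free to increase $j$. For the polynomial kernel, use $\oplus_{a\leqslant\ell}\mathbf x^{\otimes a}$. Each block of the operator is a split of a moment tensor, so (A.15) with $j\geqslant2\ell$ suffices.

For the Gaussian kernel, put $\alpha=2/c$ and use the feature map $e^{-\alpha\|\mathbf x\|^2/2}\oplus_a(\alpha^a/a!)^{1/2}\mathbf x^{\otimes a}$. The $(a,b)$ block of its outer square is

$$\sum_{r\geqslant0}\frac{(-1)^r\alpha^{r+(a+b)/2}}{r!\sqrt{a!\,b!}}\,\|\mathbf x\|^{2r}\,\mathbf x^{\otimes a}(\mathbf x^{\otimes b})^{\rm T}.$$

Each term is a multiple of a partial trace of a split of $\mathbf x^{\otimes(a+b+2r)}$, and partial traces do not increase the trace norm. By (A.15), the terms with $a+b+2r\leqslant j$ contribute at most $C_{j,\alpha}\delta$.

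Since $(\sum_ay^a/\sqrt{a!})^2\leqslant2e^{2y^2}$, taking $y=2\sqrt\alpha\|\mathbf x\|$ shows that the remaining terms have total trace norm at most $2^{1-j}\exp(12\alpha\|\mathbf x\|^2)$. The expectation of this exponential is at most $e^{72\alpha}$ under both $\mathsf P_{\mathcal G}$ and $\mathsf N_{\mathcal G}$, provided that the covariance has operator norm at most $1/(96\alpha)$. Choosing first $j$ large and then $\delta$ small proves (3.1). ∎

**Proof of Corollary 1.** Given a partition, apply Theorem 1 to each conditional distribution. The resulting refinement has at most $JL$ sets, and its average error is no larger, because $R_d$ is concave. Now use (2.2) on each set. ∎

The last two proofs use a continuity bound. Suppose that $\mathbf V\sim\nu$ and $\mathbf V'\sim\nu'$ are each either supported in $\mathcal B$ or normal with mean squared norm at most one. Then

$$\|\mathcal T_\nu-\mathcal T_{\nu'}\|_1\leqslant C(\mathsf E\|\mathbf V-\mathbf V'\|^2)^{1/2}. \tag{A.16}$$

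Indeed, for point masses at $\mathbf x$ and $\mathbf y$ the left side is at most $C\|\mathbf x-\mathbf y\|(1+\|\mathbf x\|+\|\mathbf y\|)^C$, and the Cauchy–Schwarz inequality applies.

**Proof of Theorem 2.** We may assume $\epsilon\leqslant1/2$. For the Gaussian kernel, $R_d$ is translation invariant and at most one. Stirling's formula gives $\operatorname{vol}(\mathcal B)=(2\pi e/p)^{p/2}e^{O(\log p)}$.

Let $\mathsf P(\mathcal G)\geqslant e^{-t}$, and split $\mathcal G$ into at most $L$ sets by Theorem 1. The sets of conditional probability below $\epsilon/L$ have total conditional probability at most $\epsilon$. By concavity, one of the others, say $\mathcal G'$, has $R_d(\mathsf P_{\mathcal G'})\leqslant R_d(\mathsf P_{\mathcal G})/(1-\epsilon)$. Hence $R_d(\mathsf N_{\mathcal G'})\leqslant R_d(\mathsf P_{\mathcal G})+3\epsilon$.

The covariance $\Sigma$ of $\mathsf P_{\mathcal G'}$ has trace at most one. Since the normal distribution maximizes entropy for a given covariance, $\det(2\pi e\Sigma)^{1/2}\geqslant\operatorname{vol}(\mathcal G')$. Therefore $\det(p\Sigma)^{1/2}\geqslant\exp(-t-C\sqrt p\log p)$. Replacing $\epsilon$ by $\epsilon/3$ gives the first inequality.

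Conversely, let $\Sigma$ be feasible for $g_d(t)$. Replace each eigenvalue $s_i$ by $\min(s_i,p^{-1/2})$. At most $\sqrt p$ eigenvalues change, so $\log\det\Sigma$ falls by at most $\sqrt p\log p$. The error does not increase, because the old normal distribution is a mixture of translates of the new one.

Call the new distribution $\gamma=\mathsf N(0,\Sigma)$, and let $\mathbf V\sim\gamma$. The centred variable $\|\mathbf V\|^2-\operatorname{tr}\Sigma$ has kurtosis at most 15, so by Hölder's inequality it is nonpositive with probability at least $1/60$. Chebyshev's inequality for $\mathbf V^{\rm T}\Sigma^{-1}\mathbf V$ then gives $s\geqslant p-C\sqrt p$ for which

$$\mathcal G=\{\mathbf x\in\mathcal B:s\leqslant\mathbf x^{\rm T}\Sigma^{-1}\mathbf x<s+1\}$$

has $\gamma(\mathcal G)\geqslant1/(C\sqrt p)$. Since $\operatorname{vol}(\mathcal G)\geqslant\gamma(\mathcal G)\det(2\pi\Sigma)^{1/2}e^{s/2}$, we have $\mathsf P(\mathcal G)\geqslant\exp(-t-C\sqrt p\log p)$.

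The density of $\gamma$ varies by a factor of at most $e^{1/2}$ on $\mathcal G$, so $D(\mathsf P_{\mathcal G}\|\gamma)\leqslant C\log p$. By Talagrand (1996), the two distributions have a coupling with mean squared distance at most $2\|\Sigma\|_{\rm op}D(\mathsf P_{\mathcal G}\|\gamma)\leqslant Cp^{-1/2}\log p$. For large $p$, the second inequality follows from (A.16) and (2.2). ∎

**Proof of Theorem 3.** Use the feature map $\oplus_k\sqrt{a_k}\,\mathbf x^{\otimes k}$ on the sphere. After reordering coordinates, $\mathbf X^{\otimes2}=\mathbf u^{\otimes2}\otimes\mathbf v^{\otimes2}$, which lies in a fixed subspace of dimension $\binom{q+1}{2}^2$. The features of degree at most two thus span at most $d_0$ dimensions. By (2.1), $R_{d_0}(\mathsf P_{\mathcal G})\leqslant a_+$ for every $\mathcal G$.

Put $n=q^2$, and let $\omega$ be uniform on the unit sphere of $\mathcal R^n$. We bound the sum of the $d_0$ largest eigenvalues of each kernel $(\mathbf x^{\rm T}\mathbf y)^k$ under $\omega$, noting that $d_0/n^2\to1/4$.

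- For $k=0,1$, the sum is at most the trace, which is one.
- For $k=2$, the positive eigenvalues are $1/n$, once, and $2/\{n(n+2)\}$. The sum is at most $1/2+o(1)$.
- For $k\geqslant3$, the squared eigenvalues add up to $\iint(\mathbf x^{\rm T}\mathbf y)^{2k}d\omega\,d\omega\leqslant15/n^3$. The sum is at most $(15d_0/n^3)^{1/2}=o(1)$.

The sum of the $d_0$ largest eigenvalues is subadditive, so

$$R_{d_0}(\omega)\geqslant a_++a_2/2-o(1). \tag{A.17}$$

Next, $\mathsf E\mathbf X=0$ and $\mathsf E\mathbf X\mathbf X^{\rm T}=I_n/n$. Let $f$ be $\mathbf a^{\rm T}\mathbf X$ with $\|\mathbf a\|\leqslant1$, or $\mathbf X^{\rm T}A\mathbf X$ with $\|A\|_{\rm op}\leqslant1$. It is 2-Lipschitz in each of $\mathbf u$ and $\mathbf v$. Concentration on the sphere (Ledoux 2001), applied to each in turn, gives $\mathsf Ee^{s(f-\mathsf Ef)}\leqslant e^{Cs^2/q}$. By Jensen's inequality, for $s>0$,

$$s\{\mathsf E(f\mid\mathcal G)-\mathsf Ef\}\leqslant\log\{1/\mathsf P(\mathcal G)\}+Cs^2/q .$$

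Suppose that $\mathsf P(\mathcal G)\geqslant\exp(-2c_0\sqrt p)$ with $c_0\leqslant1$. Optimizing over $s$ and $f$ shows that the mean $\mathbf m$ and covariance $\Sigma$ of $\mathsf P_{\mathcal G}$ satisfy

$$\|\mathbf m\|+\|\Sigma-I_n/n\|_1\leqslant C\sqrt{c_0}.$$

For $\mathbf V\sim\mathsf N(0,I_n)$, couple $\mathbf m+\Sigma^{1/2}\mathbf V\sim\mathsf N_{\mathcal G}$ with $\mathbf V/\|\mathbf V\|\sim\omega$. We have

$$\|\Sigma^{1/2}-n^{-1/2}I_n\|^2\leqslant\|\Sigma-I_n/n\|_1,\qquad\mathsf E(\|\mathbf V\|/\sqrt n-1)^2\leqslant2/n.$$

The mean squared distance of the coupling is therefore at most $C(\sqrt{c_0}+1/n)$. For small $c_0$ and large $p$, (A.16), (A.17) and (2.2) give the second inequality in (5.1).

In a partition into at most $\exp(c_0\sqrt p)$ sets, those of probability below $\exp(-2c_0\sqrt p)$ have total probability at most $\exp(-c_0\sqrt p)$. Every other set violates (3.1), by (5.1) and (2.2). Moreover, for large $p$,

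$$\mathcal E_{d_0}^{\mathsf N}(e^{c_0\sqrt p})\geqslant(1-e^{-c_0\sqrt p})(a_++a_2/3)\geqslant\mathcal E_{d_0}(1)+a_2/4 .$$

This proves the last two assertions. ∎
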